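# A J-L Lemma in RKHS Takes $N^{1/3}$ Products with the Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much sketching of an $N\times N$ Gram matrix $\mathbf K$ is needed for a Johnson-Lindenstrauss (J-L) embedding of the data in the true RKHS norm. For distortion $1\pm\varepsilon$, about $N^{1/3}\varepsilon^{-4/3}$ products $v\mapsto \mathbf Kv$ suffice for every kernel, and no adaptive randomized algorithm does better in the worst case. We also find the price of limited adaptivity. For a bounded kernel and $r$ rounds of products, recovering all squared distances to within $\varepsilon$ takes
$$\max\{\sqrt{N/r}\,\varepsilon^{-1},\ N^{1/3}\varepsilon^{-4/3}\}$$
products, again up to logarithmic factors. In particular, one Gaussian sketch $Z\mathbf K$ with about $\sqrt N/\varepsilon$ rows determines the geometry of the data, and no other choice of $Z$ is substantially better. The same bounds hold for estimating the diagonal of a PSD matrix. As an application, kernel $k$-means needs only about $k^{1/3}$ products.

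## 1. Introduction

A PSD kernel $K$ with RKHS $\mathcal H$ and points $X_1,\dots,X_N$ define the Gram matrix $\mathbf K_{ij}=K(X_i,X_j)$. A Gaussian sketch $Z\mathbf K$, with $Z\in\mathbb R^{d\times N}$, consists of $d$ products of $\mathbf K$ with random vectors. Kpotufe and Sriperumbudur (2020) showed that this sketch acts on $\mathcal H$ as a random projection. The projection preserves $\langle f,\Sigma^3g\rangle_{\mathcal H}$, where $\Sigma$ is the covariance operator of the data. The squared distances
$$D_{ij}\doteq\|K(\cdot,X_i)-K(\cdot,X_j)\|_{\mathcal H}^2$$
are controlled only under spectral assumptions.

We ask how much sketching yields the J-L lemma itself, that is, points $y_i$ in dimension $O(\varepsilon^{-2}\log N)$ with $\|y_i-y_j\|^2\in(1\pm\varepsilon)D_{ij}$. Products are the natural unit of cost when $\mathbf K$ can be applied quickly but no factorization is available. The number of rounds matters when products are computed in parallel, or when each round is a pass over a stream.

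**Results Overview.** For $N^{-1/2}\le\varepsilon\le1$ and $r\ge1$, let
$$q_*=q_*(N,\varepsilon,r)\doteq\max\Big\{\frac{\sqrt{N/r}}{\varepsilon},\ \frac{N^{1/3}}{\varepsilon^{4/3}}\Big\}.$$
At $\varepsilon=N^{-1/2}$ this equals $N$, the cost of reading $\mathbf K$.

- If $\mathbf K_{ii}\le1$, then $O(q_*\log N)$ products in $r$ rounds give every $D_{ij}$ to within $\varepsilon$ (Theorem 1). For $r=1$, the algorithm is a nonlinear decoding of one Gaussian sketch.
- With logarithmically more rounds and products, the error becomes relative and no bound on $\mathbf K$ is needed (Theorem 2). The spread of the distances enters only through its double logarithm.
- Every algorithm with $r$ rounds needs $\Omega(q_*/\log^{13}N)$ products, even for additive error (Theorem 3).

The lower bound is the main technical result. It is tight, up to logarithmic factors, simultaneously in $N$, $\varepsilon$ and $r$.

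*Time complexity.* We count products in exact real arithmetic, and algorithms have no other access to $\mathbf K$. The remaining work is linear algebra and convex optimization of polynomial size. We have not optimized this work or the logarithmic factors.

*Clustering.* About $k^{1/3}\varepsilon^{-2}$ products give an embedding that preserves the kernel $k$-means objective (Theorem 4). A rank-$k$ Nyström approximation already uses $k$ products.

**Further Related Work.** The Nyström approximation alone needs $\Omega(N)$ products to preserve distances, as $\mathbf K=I$ shows. One can instead compute $Z\mathbf K^{1/2}$ by Krylov methods (Chow and Saad, 2014), but the polynomial degree can be of order $\sqrt N$.

The closest upper bounds combine low-rank deflation with random probing. These are Hutch++ for the trace (Meyer et al., 2021), and Diag++ and XDiag for the diagonal (Baston and Nakatsukasa, 2022; Epperly et al., 2024). In our normalization Diag++ uses about $\sqrt N/\varepsilon$ products, and our one-round estimator is of the same type. Balancing deflation against polynomial degree has produced cube roots before, for spectral sums (Musco et al., 2018) and low-rank approximation (Bakshi et al., 2022). Theorem 1 combines these two ideas.

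Adaptive lower bounds for other matrix problems were proved by Simchowitz et al. (2018), Braverman et al. (2020) and Amsel et al. (2024). We use Gaussian conditioning as they do. Chewi et al. (2023) simulate $q$ adaptive products by a block Krylov space with order $q^2$ vectors. That is too generous here, since so many vectors could deflate the top of our hard spectrum. We instead analyze the adaptive subspace directly. The use of potential theory is inspired by its role in the analysis of Lanczos iteration (Kuijlaars, 2006).

For particular kernels given by a formula, there are explicit random features (Ahle et al., 2020; Cheng et al., 2023). These need the coordinates of the data.

### Paper Outline

Section 2 fixes the model. Section 3 explains where the exponents come from, and Section 4 contains the main results. Section 5 treats clustering. The appendices contain the proof of the key proposition, supporting lemmas, and the known results that we use.

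## 2. Preliminaries

An algorithm with $q$ products in $r$ rounds submits $r$ successive batches of vectors, at most $q$ vectors in total, and receives $\mathbf Kv$ for each. A batch, including its size, may depend on earlier answers and on a random seed. Every PSD matrix is the Gram matrix of some kernel.

The letters $C$ and $c$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_S$ for the orthogonal projection onto a subspace $S$. A *standard Gaussian* matrix has i.i.d. $\mathcal N(0,1)$ entries. A *GOE* matrix of order $n$ is symmetric with independent centered Gaussian entries on and above the diagonal, of variance $2/n$ and $1/n$ respectively.

For a matrix $A$ with singular values $s_1(A)\ge s_2(A)\ge\cdots$, let
$$\Phi(A)\doteq\sum_j\log^+s_j(A)=\max_{k\ge0}\log\|\wedge^kA\|.$$
If $A(z)$ is a matrix polynomial, then $\Phi(A(z))$ and $\log^+\|A(z)\|$ are continuous and subharmonic on $\mathbb C$. If $\sum_{i=1}^m|\alpha_i|\le1$, Weyl's inequality gives $s_{m(j-1)+1}(\sum_i\alpha_iA_i)\le\max_is_j(A_i)$. Hence
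$$\Phi\Big(\sum_{i=1}^m\alpha_iA_i\Big)\le m\sum_{i=1}^m\Phi(A_i).\tag{1}$$

The definition of $q_*$ implies
$$\varepsilon^{-2}\le q_*\le\frac{\sqrt N}{\varepsilon}\le N,\qquad q_*\min\Big\{\sqrt{\frac{q_*}N},\ \frac{rq_*}N\Big\}\le\varepsilon^{-2}.\tag{2}$$

## 3. Intuition on Sketching the True Geometry

A sketch $Zp(R)$ preserves the quadratic form of $p(R)^2$. We therefore want to write $x$ as a sum of squares of polynomials, up to a small remainder.

For $x=\lambda\sin^2\vartheta\in[0,\lambda]$, set
$$p_a(x)\doteq\frac{\sqrt\lambda\,\sin^2(a\vartheta)}a,\qquad h_t(x)\doteq\frac{\lambda\sin^2(t\vartheta)}{t^2}.$$
These are polynomials in $x$ of degrees $a$ and $t$. Let $t$ be a power of two. Iterating $\sin^2\vartheta=\sin^4\vartheta+\frac14\sin^22\vartheta$ gives
$$x=\sum_{a=1,2,4,\dots,t/2}p_a(x)^2+h_t(x),\qquad 0\le h_t(x)\le\min\{x,\lambda/t^2\}.\tag{3}$$

The rest of this section is heuristic. With $q$ products, Nyström deflation leaves a residual of norm $\lambda\approx N/q$. Another $q$ products run $q/t$ probes to depth $t$. The squares in (3) are then estimated with variance about $t/q$, and the remainder with variance about $(t/q)(\lambda/t^2)=N/(q^2t)$. Making both at most $\varepsilon^2$, with $t\le r$, gives $q\approx q_*$.

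To defeat all other strategies, we use a matrix with about $N/\sigma$ eigenvalues of size $\sigma$ at every scale $1\le\sigma\le N/q$. No scale can be deflated, yet the diagonal stays small. We hide a correlation between two points at scale $1$. The difficulty is to show that an algorithm cannot share the cost of filtering out the larger scales among many probes.

## 4. Main Results

Let $A\succeq0$ be $N\times N$ with $\operatorname{tr}A\le s$, and let $t$ be a power of two. Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{dt\times N}$ and $Z\in\mathbb R^{d\times N}$. For a large universal constant $C_0$, put
$$A_\Omega\doteq A\Omega^\top(\Omega A\Omega^\top)^+\Omega A,\qquad R\doteq A-A_\Omega,\qquad\lambda\doteq\frac{C_0s}{dt}.$$
With the polynomials of (3), define
$$\hat Q(v)\doteq v^\top A_\Omega v+\frac1d\sum_a\|Zp_a(R)v\|^2+\frac1d\langle Zv,Zh_t(R)v\rangle.$$
This quadratic form is determined by $\Omega A,ZR,\dots,ZR^t$, and so by $2dt$ products in $t$ rounds.

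**Theorem 1 (Additive error).** *Let $\tau\ge1$ and $d\ge C_0\tau$. For each $v$, with probability at least $1-3e^{-\tau}$,*
$$|\hat Q(v)-v^\top Av|\le C\sqrt{\frac\tau d}\Big(v^\top Av+\|v\|\sqrt{\frac{s\,v^\top Av}{dt^3}}\Big).$$
*In particular, if $s\le2N$, $\|v\|\le1$ and $v^\top Av\le1$, then error $\varepsilon$ is achieved with $O(\tau q_*)$ products in at most $r$ rounds.*

**Remark.** When $\mathbf K_{ii}\le1$, take $A=\mathbf K$, $v=(e_i\pm e_j)/2$ and $\tau=C\log N$. A union bound gives all entries of $\mathbf K$ and all $D_{ij}$ to within $O(\varepsilon)$.

*Proof.* Let $P$ project onto the range of $A^{1/2}\Omega^\top$. Then $R=A^{1/2}(I-P)A^{1/2}$, so $0\preceq R\preceq A$.

The matrix $A(A+\lambda I)^{-1}$ has norm at most $1$ and trace at most $dt/C_0$. Apply Theorem C.2 to this covariance and conjugate by $(A+\lambda I)^{1/2}$. With probability at least $1-e^{-\tau}$,
$$\frac1{dt}A^{1/2}\Omega^\top\Omega A^{1/2}\succeq A-\tfrac12(A+\lambda I).$$
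Thus $x^\top Ax\le\lambda\|x\|^2$ whenever $Px=0$. It follows that $\|R\|=\|(I-P)A(I-P)\|\le\lambda$.

On this event, $\hat Q(v)-v^\top A_\Omega v=\frac1d\operatorname{tr}(ZBZ^\top)$, where
$$B=\sum_ap_a(R)vv^\top p_a(R)+vv^\top h_t(R).$$
By (3), $\operatorname{tr}B=v^\top Rv$ and $\|B\|_F\le v^\top Av+\|v\|\sqrt{\lambda\,v^\top Av}/t$. Theorem C.1 gives the first claim.

For the second, let $t$ be the largest power of two not exceeding $\min\{r,(N\varepsilon^2)^{1/3}\}$, and let $d=\lceil C\tau\sqrt N/(\varepsilon t^{3/2})\rceil$. Then $d\ge C\tau/\varepsilon^2$, both error terms are at most $\varepsilon/2$, and $dt=O(\tau q_*)$. ∎

Additive error says nothing about close pairs. We obtain relative error by learning a change of basis.

**Theorem 2 (J-L lemma in RKHS).** *Let $\mathbf K\succeq0$ and $v_1,\dots,v_m\in\mathbb R^N$ be arbitrary. Suppose the nonzero values among $a_i\doteq v_i^\top\mathbf Kv_i$ are within a known factor $\Delta\ge3$ of each other. Put $\ell=\log(N+m)+\log\log\Delta$. With probability at least $1-e^{-\ell}$, an algorithm with $O(\ell^2q_*)$ products in $O(\ell r)$ rounds estimates every $a_i$ within a factor $1\pm\varepsilon$.*

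*Consequently, taking the $a_i$ to be the squared distances, $O(\ell^2N^{1/3}\varepsilon^{-4/3})$ products yield points $y_i\in\mathbb R^{O(\varepsilon^{-2}\log N)}$ such that, with probability at least $0.9$,*
$$(1-\varepsilon)D_{ij}\le\|y_i-y_j\|^2\le(1+\varepsilon)D_{ij}\quad\text{for all }i,j.$$

*Proof.* For Gaussian $z$, almost surely $z^\top\mathbf Kv_i=0$ exactly when $a_i=0$. One product therefore lets us discard these indices.

We maintain upper bounds $u_i\ge a_i$. Given them, Theorem C.5 provides weights $w_i\ge0$ with $\sum_iw_i\le2N$ such that $M=\sum_iw_iv_iv_i^\top/u_i$ satisfies $v_i\in\operatorname{range}M$ and $v_i^\top M^+v_i\le u_i$. Put
$$A=M^{1/2}\mathbf KM^{1/2},\qquad \bar v_i=(M^+)^{1/2}v_i/\sqrt{u_i}.$$
Then $\operatorname{tr}A\le2N$, $\|\bar v_i\|\le1$ and $\bar v_i^\top A\bar v_i=a_i/u_i\le1$. A product with $A$ costs one product with $\mathbf K$. We recompute $M$ after each update of the $u_i$, and use fresh randomness with $\tau=C\ell$ at each step.

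*Start.* The sum $\sum_ia_i$ is the trace of $M_0^{1/2}\mathbf KM_0^{1/2}$, where $M_0=\sum_iv_iv_i^\top$. By Theorem C.1, $O(\ell)$ products estimate it within a factor $2$. This gives upper bounds with $u_i/a_i\le4m\Delta$.

*Coarse steps.* One sketch $ZA$ with $O(\ell)$ rows gives numbers $b_i\in[\|A\bar v_i\|,2\|A\bar v_i\|]$. Since
$$a_i/u_i\le\|A\bar v_i\|\le\sqrt{2Na_i/u_i},$$
we may replace $u_i$ by $b_iu_i$. A ratio $u_i/a_i=\varrho$ becomes at most $\sqrt{8N\varrho}$. After $O(\log\log(4m\Delta))$ steps, every ratio is at most $16N$.

*Fine steps.* Use Theorem 1 to estimate $a_i/u_i$ by $\hat Q_i$ with error $1/8$, and multiply $u_i$ by $\min\{1,\hat Q_i+1/8\}$. The bound remains valid, and it is at least halved if $u_i\ge4a_i$. After $O(\log N)$ steps, $u_i\le4a_i$ for all $i$.

A last application of Theorem 1, with error $\varepsilon/4$, proves the first claim. There are $O(\ell)$ steps, each using $O(\ell q_*)$ products and at most $r$ rounds.

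For the second claim, estimate all $D_{ij}$ with accuracy $\varepsilon/10$, placing no limit on $r$. Find a PSD matrix whose squared distances are consistent with the estimates. This semidefinite program is feasible because $\mathbf K$ is a solution. Factor the matrix and apply the lemma of Johnson and Lindenstrauss (1984). ∎

Both theorems are optimal up to logarithmic factors. Since $D_{ij}\le4$ when $\mathbf K_{ii}\le1$, it suffices to treat additive error.

**Theorem 3 (Lower bound).** *There are universal constants $c_0,\varepsilon_0>0$ with the following property. Let $N^{-1/2}\le\varepsilon\le\varepsilon_0$. Suppose that, for every $\mathbf K\succeq0$ with diagonal at most $1$, an algorithm with $q$ products in $r$ rounds outputs estimates of all the $D_{ij}$, each within $\varepsilon$ with probability at least $2/3$. Then*
$$q\ge c_0\,q_*(N,\varepsilon,r)/\lceil\log_2N\rceil^{13}.$$
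*The same holds with the diagonal entries $\mathbf K_{ii}$ in place of the $D_{ij}$.*

We first describe the hard instance. Put $L=\lceil\log_2N\rceil$. An algorithm with no products cannot distinguish $0$ from $I$, so assume for contradiction that
$$1\le q\le c_0q_*/L^{13}.\tag{4}$$
For small $c_0$, this forces $N$ to be large.

Let $T$ and $n$ be the largest powers of two not exceeding $N/q_*$ and $N/L^5$, respectively. For each scale $\sigma\in\{1,2,4,\dots,T\}$, let $n_\sigma=n/\sigma$. By (4), $n_\sigma\ge qL^8/(2c_0)$. Take independent GOE matrices $H_\sigma$ of order $n_\sigma$, and set
$$\Lambda\doteq I_N\oplus\bigoplus_\sigma\Big[\frac\sigma2(3I+H_\sigma)\ \oplus\ \bigoplus_{j=1}^L(1+\sigma j^2)I_{n_\sigma}\Big].$$
We call the three kinds of summand the *signal block*, the *GOE blocks* and the *scalar blocks*. Let $\Pi$ denote restriction to the coordinates of the signal block.

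By Theorem C.3, with probability at least $1-N^{-5}$ we have $\|H_\sigma\|\le5/2$ for all $\sigma$. In that case
$$\Lambda\succeq I/4,\qquad\operatorname{tr}\Lambda\le2N,\qquad\|\Lambda\|_F^2\le CNT.\tag{5}$$

The input is
$$\mathbf K=\frac1{4N}X^\top\Lambda X,$$
where $X$ has $N$ columns and is independent of $\Lambda$. Under the null law $\mathbb P_0$, the matrix $X$ is standard Gaussian. On inadmissible inputs, we let the algorithm run arbitrarily within its budget.

By Gram-Schmidt and padding, we may assume that the queries are exactly $q$ orthonormal vectors $v_1,\dots,v_q$. Define
$$W\doteq X[v_1,\dots,v_q],\qquad S\doteq\operatorname{range}(\Lambda W),\qquad\Gamma\doteq\Pi P_S\Pi^\top.$$
The answers show how $X^\top$ acts on $S$. The key fact, proved in Appendix A, is that no algorithm can steer $S$ towards the signal block.

**Proposition 1.** *Assume (4). For every algorithm with $q$ products in $r$ rounds, with $\mathbb P_0$-probability at least $1-N^{-4}$,*
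$$\operatorname{tr}\Gamma\le CL^{13}q\,\min\{T^{-1/2},\ r/T\}.$$

*Proof of Theorem 3.* Let $\theta=C_1\varepsilon\le1/2$, where $C_1$ is a large constant. Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for the distance problem and $J=I_2$ for the diagonal problem. For $k\le N'\doteq\lfloor N/2\rfloor$, let $x_k\in\mathbb R^2\otimes\mathbb R^N$ consist of columns $2k-1$ and $2k$ of $\Pi X$. The law $\mathbb P_k$ differs from $\mathbb P_0$ only in that $x_k$ has covariance $I+\theta J\otimes I$.

*The algorithm distinguishes $\mathbb P_k$ from $\mathbb P_0$.* Under either law, each column of $X$ has covariance at most $\frac32I$. By (4) and (5), $\|\Lambda\|_F\le CN/L^6$. Theorem C.1 therefore shows that $\mathbf K$ is PSD with diagonal at most $1$ with probability at least $0.99$.

The target is $D_{2k-1,2k}$, or $\mathbf K_{2k,2k}$ in the diagonal problem. Given $\Lambda$ satisfying (5), its means under the two laws differ by at least $\theta/4$. Its standard deviation is at most
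$$C\|\Lambda\|_F/N\le C\sqrt{T/N}\le C\varepsilon.$$
Compare the estimate with the midpoint of the two means. For large $C_1$, Chebyshev's inequality shows that this test is correct with probability at least $2/3-0.02$ under either law.

*The transcript does not distinguish them.* Reveal the seed and $\Lambda$. For each query $v$, reveal $Xv$ and then $X^\top(\Lambda Xv)$. Let $\mathcal T_k$ be this transcript, stopped just before the total squared mass of the queries on coordinates $2k-1,2k$ would exceed $\eta\doteq100q/N'$. The total mass over all coordinates is $q$. So on every run, at most $1\%$ of the transcripts $\mathcal T_k$ are stopped early.

Let $V'$ be the span of the queries in $\mathcal T_k$. Let $S'=\Lambda XV'$ and $\Gamma'=\Pi P_{S'}\Pi^\top\preceq\Gamma$. By Theorem C.4, under $\mathbb P_0$ and given $\mathcal T_k$, the matrix $X$ is distributed as its conditional mean plus $P_{S'^\perp}\tilde XP_{V'^\perp}$, with $\tilde X$ standard Gaussian. Hence $x_k$ is conditionally $\mathcal N(\mu,I-A)$, where
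$$I-A=(I_2-a)\otimes(I-\Gamma')$$
and $a$ is the $2\times2$ block of $P_{V'}$ on coordinates $2k-1,2k$.

Since $\operatorname{tr}a\le\eta$, we have $A\preceq\eta I+I_2\otimes\Gamma'$ and $\mathbb E_0\|\mu\|^2=\mathbb E_0\operatorname{tr}A\le N\eta+2q$. Let $\mathrm{KL}_k$ be the Kullback-Leibler divergence of the law of $\mathcal T_k$ under $\mathbb P_0$ from its law under $\mathbb P_k$. Lemma B.1, the identity $J^2=I$, and conditional Jensen give
$$\mathrm{KL}_k\le\theta^2\,\mathbb E_0\big[\eta\|\mu\|^2+\mu^\top(I_2\otimes\Gamma')\mu\big]\le\theta^2\Big(\frac{Cq^2}N+\mathbb E_0\,x_k^\top(I_2\otimes\Gamma)x_k\Big).$$

Now $\sum_kx_k^\top(I_2\otimes\Gamma)x_k\le\|\Pi X\|^2\operatorname{tr}\Gamma$. Moreover, $\mathbb E_0\|\Pi X\|^4\le CN^2$, and $\operatorname{tr}\Gamma\le q$ always. Proposition 1, together with (2) and (4), yields
$$\frac1{N'}\sum_k\mathrm{KL}_k\le C\theta^2\Big(\frac{q^2}N+L^{13}q\min\{T^{-1/2},r/T\}\Big)\le CC_1^2c_0.$$

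Consider the event that $\mathcal T_k$ is not stopped early and the test accepts $\mathbb P_0$. It is determined by $\mathcal T_k$. On average over $k$, its probability is at least $2/3-0.03$ under $\mathbb P_0$ and at most $1/3+0.02$ under $\mathbb P_k$. For small $c_0$, this contradicts Pinsker's inequality. ∎

## 5. Relation to Kernel $k$-means

For clustering, the number of points can be replaced by the number of clusters. Identify a partition into at most $k$ clusters with the projection $P$ onto the span of their indicator vectors. Its cost is $\operatorname{cost}(P)=\operatorname{tr}\mathbf K(I-P)$. Let $\mathrm{OPT}>0$ be the least cost, and suppose the one-cluster partition costs at most $\Delta\cdot\mathrm{OPT}$ for a known $\Delta$. Following Cohen et al. (2015), we allow an additive constant that does not depend on the partition.

**Theorem 4.** *Using $k^{1/3}\varepsilon^{-2}\operatorname{polylog}(N\Delta/\varepsilon)$ products, one can compute points $Y=\{y_i\}$ in dimension $O(\varepsilon^{-2}\log(k/\varepsilon))$ with the following property. With probability at least $0.9$, there is $b\ge0$ such that*
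$$\operatorname{cost}_Y(P)+b\in(1\pm\varepsilon)\operatorname{cost}(P)$$
*for every partition $P$ into at most $k$ clusters, where $\operatorname{cost}_Y$ is the Euclidean $k$-means cost.*

*Proof.* Centering does not change costs, so we work on $\mathbf 1^\perp$. Suppose we have a partition $P_0$. Theorem C.1 gives a number $U\in[\operatorname{cost}(P_0),4\operatorname{cost}(P_0)]$ from logarithmically many products.

Let $v_e$ range over the nonzero vectors $P_0(e_i-e_j)$, which represent differences of centroids. Apply Theorem 2, with constant accuracy, to the Gram matrix of the centroids plus $(U/N)I$. This matrix has order at most $k$, and a product with it costs one product with $\mathbf K$. We obtain positive numbers $u_e$ with
$$v_e^\top\mathbf Kv_e\le u_e\le2v_e^\top\mathbf Kv_e+4U/N.$$
Theorem C.5 gives $M_1\succeq0$ with range $\operatorname{span}\{v_e\}$ such that $\operatorname{tr}M_1\mathbf K\le2k$ and $v_e^\top M_1^+v_e\le u_e$. Set
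$$M=\frac k{\varepsilon U}(I-P_0)+\varepsilon^{-2}M_1,\qquad A=M^{1/2}\mathbf KM^{1/2}.$$
The two summands of $M$ have orthogonal ranges that together span $\mathbf 1^\perp$, and $\operatorname{tr}A\le3k/\varepsilon^2$.

Use the construction of Theorem 1 with $d=C\varepsilon^{-2}\log(k/(\varepsilon\delta))$, where $\delta$ is the failure probability allowed at this step. Choose $t=O(k^{1/3})$ so that $\lambda\le t^2$. Then
$$E\doteq M^{-1/2}h_t(R)M^{-1/2}$$
satisfies $0\preceq E\preceq\mathbf K$ and $E\preceq M^{-1}$. By (3), for independent standard Gaussian vectors $z_a$,
$$M^{-1/2}\Big(A_\Omega^{1/2}z_0+\sum_ap_a(R)z_a\Big)\sim\mathcal N(0,\mathbf K-E).$$
Each sample costs fewer than $t$ products. Take $d$ samples, divided by $\sqrt d$, as the coordinates of $Y$. By Theorem C.6, $\operatorname{cost}_Y(P)\in(1\pm\varepsilon)\operatorname{tr}(\mathbf K-E)(I-P)$ for all $P$.

It remains to control $\operatorname{tr}E(I-P)=\|E^{1/2}(I-P)\|_F^2$. Let $b=\operatorname{tr}E(I-P_0)\le U$. Since $P$ has rank at most $k$ and $(I-P_0)E(I-P_0)\preceq(\varepsilon U/k)I$,
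$$b-\varepsilon U\le\|E^{1/2}(I-P_0)(I-P)\|_F^2\le b.$$
Next, $I-P=\sum_{\mathcal C}|\mathcal C|^{-1}\sum_{i<j\in\mathcal C}(e_i-e_j)(e_i-e_j)^\top$, summed over the clusters $\mathcal C$ of $P$. Since $v_e^\top Ev_e\le\varepsilon^2u_e$,
$$\|E^{1/2}P_0(I-P)\|_F^2\le\varepsilon^2\big(2\|\mathbf K^{1/2}P_0(I-P)\|_F^2+2U\big)\le C\varepsilon^2(\operatorname{cost}(P)+U).$$
The triangle inequality now gives
$$|\operatorname{cost}_Y(P)+b-\operatorname{cost}(P)|\le C\varepsilon(\operatorname{cost}(P)+U).\tag{6}$$

Run this step with $\varepsilon$ a small constant, and cluster $Y$ with any constant-factor approximation algorithm. By (6), the new partition costs at most $C\cdot\mathrm{OPT}+\frac12\operatorname{cost}(P_0)$. Starting from one cluster, $O(\log2\Delta)$ repetitions, each with failure probability $c/\log2\Delta$, reach $U=O(\mathrm{OPT})$. A final step with accuracy $c\varepsilon$ and constant $\delta$ completes the proof. ∎

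## Appendix A. Proof of Proposition 1

We encode the queries in a matrix polynomial $F(z)$ whose value at $1$ determines $\Gamma$. The GOE blocks limit the growth of $F$ on $[1,2T]$. This lets us recover $F(1)$, up to a low-rank error, from the values of $F$ at the scalar blocks, where it is small.

### A.1 The matrix polynomial

Fix the seed. Let $\rho(i)$ be the round of query $i$, and let $w_i=Xv_i$. In each round, we reveal first all the $w_i$, then all the $\Lambda w_i$, and then all the $X^\top\Lambda w_i$. Each observation is a linear function of $X$ or of the $H_\sigma$, chosen from the past. Theorem C.4 therefore applies.

Let $S_i$ be the span of the vectors $\Lambda w_j$ with $\rho(j)<\rho(i)$. Given the past, $P_{S_i^\perp}w_i$ is standard Gaussian on $S_i^\perp$. Add to it an auxiliary standard Gaussian vector on $S_i$, and call the sum $g_i$. Then $G=[g_1,\dots,g_q]$ is standard Gaussian and $w_i-g_i\in S_i$. Thus
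$$W=G+\Lambda W\beta,\qquad\text{where }\beta_{ji}=0\text{ unless }\rho(j)<\rho(i).$$

The restriction of $W$ to any block has rank $q$ almost surely. Indeed, the block has dimension greater than $2q$. It therefore contains a direction orthogonal to $S_i$ and to $w_1,\dots,w_{i-1}$, and in that direction $w_i$ is a nondegenerate Gaussian.

On the event (5), define
$$Q\doteq(W^\top\Lambda^2W)^{-1/2},\qquad F(z)\doteq(I-z\beta)^{-1}Q.$$
The columns of $\Lambda WQ$ are an orthonormal basis of $S$, and for every $z$,
$$WQ=GF(z)+(\Lambda-zI)W\beta F(z).\tag{7}$$

Since $\beta^r=0$, the polynomial $F$ has degree less than $r$. Since $\det(I-z\beta)=1$, every minor of $(I-z\beta)^{-1}$ equals, up to sign, a minor of $I-z\beta$. So every minor of $F$ has degree at most $q$. As $z\to\infty$, this gives
$$\Phi(F(z))\le q\log|z|+O(1),\qquad\log^+\|F(z)\|\le r\log|z|+O(1).\tag{8}$$

From now on we assume (5) and the $O(L^2)$ bounds on Gaussian matrices used below. By Theorem C.3, they hold together with probability at least $1-N^{-4}$.

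Restricting (7) to the signal block at $z=1$ gives $\Pi\Lambda WQ=\Pi GF(1)$. As $\|\Pi G\|\le3\sqrt N$, the eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $\Gamma$ satisfy
$$\gamma_i\le\min\{1,\ 9N\,s_i(F(1))^2\}.\tag{9}$$

Similarly, restrict (7) to a scalar block, with $z$ equal to its eigenvalue. On that block $WQ$ has norm at most $1/\sigma$, and $G$ has smallest singular value at least $\sqrt{n_\sigma}/2$. Hence
$$\|F(1+\sigma j^2)\|\le2/\sqrt{n\sigma},\qquad1\le j\le L.\tag{10}$$

### A.2 Growth on the real axis

We claim that for all $z\in[1,2T]$,
$$\Phi(F(z))\le Cq\sqrt{z/T},\qquad\log^+\|F(z)\|\le Cr\sqrt{z/T}.\tag{11}$$

Fix $\sigma$ and write $H=H_\sigma$. Let $W_\sigma$ and $G_\sigma$ be the restrictions of $W$ and $G$ to this GOE block. Let $O=[o_1,\dots,o_q]$ be obtained from $W_\sigma$ by Gram-Schmidt. Let $\xi_i$ be the component of $Ho_i$ orthogonal to $o_1,\dots,o_i$, and put
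$$\Xi=[\xi_1,\dots,\xi_q],\qquad D=\operatorname{diag}(o_i^\top Ho_i).$$
Symmetry of $H$ gives $\langle o_j,Ho_i\rangle=\langle\xi_j,o_i\rangle$ for $j<i$, while $\langle\xi_j,o_i\rangle=0$ for $j\ge i$. Therefore
$$HO=\Xi+O(\Xi^\top O+D).\tag{12}$$

Just before $Ho_i$ is revealed, the compression of $H$ to $\{o_1,\dots,o_{i-1}\}^\perp$ still has its original Gaussian law. So the diagonal entries of $D$ are i.i.d. $\mathcal N(0,2/n_\sigma)$. Also, $\xi_i$ is conditionally centered Gaussian on $\{o_1,\dots,o_i\}^\perp$, with variance $1/n_\sigma$ in each direction.

Let $U$ be an auxiliary upper triangular matrix with independent $\mathcal N(0,1/n_\sigma)$ entries on and above the diagonal. Each column of $[G_\sigma/\sqrt{n_\sigma},\ \Xi+OU]$ is $\mathcal N(0,I/n_\sigma)$ given the past at the moment it is drawn. The order of drawing is determined by the past, so these columns are independent.

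Put $Y=[G_\sigma/\sqrt{n_\sigma},\ \Xi]$. Theorem C.3, applied to the preceding matrix and to $U$ and $D$, gives
$$\|Y^\top Y-I\|+\|D\|\le\delta/4,\qquad\delta\doteq C\sqrt{qL/n_\sigma}.$$
We may assume $\delta\ge32/\sqrt{n_\sigma}$. By (4), we also have $\delta\le\frac1{10}\sqrt{\sigma/T}$.

Give level $0$ to the first $q$ columns of $Y$, and level $\rho(i)$ to $\xi_i$. By induction, using $W=G+\Lambda W\beta$ and (12), each $o_i$ is a combination of columns of $Y$ of level less than $\rho(i)$. Write this as $O=YB_0$, where $B_0$ is $2q\times q$, and let $B_1$ be the lower half of $B_0$. Define the $2q\times2q$ matrices
$$B=[0,\ B_0],\qquad E=[0,\ B_0(\Xi^\top O-B_1+D)].$$

Both are lowering in the sense of Lemma B.2, because $\Xi^\top O-B_1+D$ is upper triangular and $\rho$ is nondecreasing. Since $O$ has orthonormal columns, $\|B\|\le1+\delta$. Since $\Xi^\top O-B_1$ is the lower half of $(Y^\top Y-I)B_0$, we also have $\|E\|\le\delta$. As $B^2=[0,B_0B_1]$, equation (12) gives, for every real $y$,
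$$[G_\sigma/\sqrt{n_\sigma},\ (H-yI)O]=YM_y,\qquad M_y\doteq I-yB+B^2+E.$$

For $z\in[\sigma,2\sigma]$, take $y=2z/\sigma-3\in[-1,1]$. On this block, $\Lambda-zI=\frac\sigma2(H-yI)$. Equation (7) then says that $F(z)$ is the upper half of
$$M_y^{-1}Y^+W_\sigma Q/\sqrt{n_\sigma}.$$
Here $\|Y^+\|\le2$, and $\|W_\sigma Q\|\le4$ by (5). Hence $s_i(F(z))\le\frac\delta4s_i(M_y^{-1})$ for all $i$. Lemma B.2 now gives (11).

### A.3 Interpolation from the scalar blocks

By (8), (11) and Lemma B.3, whenever $|z-1|\le4\sigma L^2\le T/8$,
$$\Phi(F(z))\le CqL^2\sqrt{\sigma/T},\qquad\log^+\|F(z)\|\le CrL^2\sqrt{\sigma/T}.\tag{13}$$

Lagrange interpolation gives $f(0)=\sum_{j=1}^L\alpha_jf(j^2)$ for polynomials $f$ of degree less than $L$, where
$$\alpha_j=\frac{2(-1)^{j+1}(L!)^2}{(L-j)!\,(L+j)!},\qquad|\alpha_j|\le2.$$
The bracket in
$$\Psi(\zeta)\doteq\frac{(4/\zeta)^L}{3L}\Big[F(1)-\sum_{j=1}^L\alpha_jF(1+\zeta\sigma j^2)\Big]$$
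therefore vanishes to order $L$ at $\zeta=0$, so $\Psi$ is a matrix polynomial.

On $|\zeta|=4$, the matrix $\Psi(\zeta)$ is a combination of $L+1$ values of $F$, with coefficients whose absolute values sum to at most $1$. If $4\sigma L^2\le T/8$, then (1), (13) and the maximum principle give
$$\Phi(\Psi(1))\le CqL^4\sqrt{\sigma/T},\qquad\log^+\|\Psi(1)\|\le CrL^2\sqrt{\sigma/T}.$$

Put $\sigma_0=T/(r^2L^4)$. Let $\kappa_\sigma=0$ if $\sigma\le\sigma_0$, and $\kappa_\sigma=CqL^4\sqrt{\sigma/T}$ otherwise. The two bounds show that $s_i(\Psi(1))\le C$ for $\kappa_\sigma<i\le q$. If $4\sigma L^2>T/8$, then $\kappa_\sigma\ge q$ and this statement is vacuous.

Using (10) and $4^{-L}\le N^{-2}$, we obtain for $i>\kappa_\sigma$
$$s_i(F(1))\le CL4^{-L}+\frac{4L}{\sqrt{n\sigma}}\le\frac{CL}{\sqrt{n\sigma}}.$$
By (9), $\gamma_i\le CL^7/\sigma$ for $i>\kappa_\sigma$.

Since $\kappa_T\ge q$, we can assign each $i\le q$ to the smallest scale $\sigma$ with $i\le\kappa_\sigma$. Then $\gamma_i\le CL^7/\sigma$, by the bound at scale $\sigma/2$, or by $\gamma_i\le1$ if $\sigma=1$. Summing over the scales,
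$$\operatorname{tr}\Gamma\le\sum_{\sigma>\sigma_0}\frac{CL^7\kappa_\sigma}\sigma\le\frac{CL^{11}q}{\sqrt{T\max\{1,\sigma_0\}}}\le CL^{13}q\min\{T^{-1/2},r/T\}.\qquad∎$$

## Appendix B. Supplementary Results

**Lemma B.1.** *Let $\mathcal T$ be a function of a vector $x$ and of variables independent of $x$. Let $x\sim\mathcal N(0,I)$ under $\mathbb P_0$, and $x\sim\mathcal N(0,I+\Theta)$ under $\mathbb P_1$, where $\|\Theta\|\le1/2$. Suppose that under $\mathbb P_0$, given $\mathcal T$, we have $x\sim\mathcal N(\mu,I-A)$ with $0\preceq A\preceq I$. Then the laws of $\mathcal T$ satisfy*
$$\mathrm{KL}(\mathbb P_0^{\mathcal T}\,\|\,\mathbb P_1^{\mathcal T})\le\mathbb E_0\,\mu^\top\Theta A\Theta\mu.$$

*Proof.* The likelihood ratio of $\mathcal T$ is the conditional expectation of the likelihood ratio of $x$. This Gaussian integral equals
$$\mathcal L=\det(I+\Theta A)^{-1/2}\exp\big(\tfrac12\mu^\top(I+\Theta A)^{-1}\Theta\mu\big).$$
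We have $\log\det(I+\Theta A)\le\operatorname{tr}\Theta A$ and
$$(I+\Theta A)^{-1}\Theta=\Theta-\Theta A^{1/2}(I+A^{1/2}\Theta A^{1/2})^{-1}A^{1/2}\Theta\succeq\Theta-2\Theta A\Theta.$$
Thus $-\log\mathcal L\le\frac12(\operatorname{tr}\Theta A-\mu^\top\Theta\mu)+\mu^\top\Theta A\Theta\mu$. The first term has mean zero, because
$$\operatorname{tr}\Theta=\mathbb E_0\,x^\top\Theta x=\mathbb E_0[\mu^\top\Theta\mu+\operatorname{tr}\Theta(I-A)].\qquad∎$$

Give each coordinate of $\mathbb R^p$ a level in $\{0,\dots,r\}$. A matrix is *lowering* if its $(i,j)$ entry vanishes unless $i$ has a smaller level than $j$. Lowering matrices are nilpotent, and are closed under sums and products. The first bound below uses the argument behind Carleman's resolvent inequality.

**Lemma B.2.** *Let $B$ and $E$ be real lowering matrices with $\|B\|\le1+\delta$ and $\|E\|\le\delta$, where $0<\delta\le1/10$. For $y\in[-1,1]$, the matrix $M=I-yB+B^2+E$ satisfies*
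$$\Phi(\delta M^{-1}/4)\le Cp\delta,\qquad\|\delta M^{-1}\|\le e^{10r\delta}.$$

*Proof.* Write $y=\zeta+\bar\zeta$ with $|\zeta|=1$, so that $|\zeta-\bar\zeta|\ge\sqrt3$. Let $A$ be real and lowering, with $\|A\|\le1-\eta$. Put $f(A)=I-yA+A^2$ and $R=(I-\zeta A)^{-1}$. Then
$$f(A)^{-1}=\frac{\zeta R-\bar\zeta\bar R}{\zeta-\bar\zeta},\qquad R+R^*-I=R^*(I-A^\top A)R\succeq\eta R^*R.$$
Since $\|R\|\le1/\eta$ and $\operatorname{tr}R=p$, these identities give
$$\|f(A)^{-1}\|\le2/\eta,\qquad\|f(A)^{-1}\|_F^2\le4p/\eta.\tag{14}$$

For the first bound, take $A=(1-2\delta)B$ and $\eta=\delta$. The difference $M-f(A)$ is lowering and has norm at most $C\delta$. So $M=(I+\Psi)f(A)$, where $\Psi$ is lowering and $\|\Psi\|_F^2\le Cp\delta$.

The singular values $s_i$ of $I+\Psi$ satisfy $\prod_is_i=1$ and $\sum_is_i^2=p+\|\Psi\|_F^2$. Hence
$$\|\Psi\|_F^2=\sum_i(s_i^2-1-2\log s_i)\ge2\sum_i\log^+\frac1{2s_i}.$$
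Together with $\|f(A)^{-1}\|\le2/\delta$, this proves the first bound.

For the second, let $D_\omega=\operatorname{diag}(\omega^{\mathrm{level}(i)})$ and write $A_\omega=D_\omega^{-1}AD_\omega$. If $A$ is lowering, then $A_\omega$ is a polynomial in $\omega$ that vanishes at $0$ and has norm $\|A\|$ on the unit circle. The Schwarz lemma gives $\|A_\omega\|\le|\omega|\,\|A\|$ for $|\omega|\le1$.

Take $\omega=1-5\delta$. Then $\|B_\omega\|\le1-4\delta$ and $\|E_\omega\|\le\delta$. By (14), the matrix $M_\omega=f(B_\omega)+E_\omega$ has an inverse of norm at most $1/\delta$. Undoing the conjugation costs a factor of at most $\omega^{-r}\le e^{10r\delta}$. ∎

**Lemma B.3.** *Let $u$ be continuous and subharmonic on $\mathbb C$, and let $m>0$. Suppose $u(z)\le m\log|z|+O(1)$ at infinity and $u(x)\le m\sqrt{x/T}$ on $[1,T+1]$. If $1\le R\le T/8$ and $|z-1|\le R$, then*
$$u(z)\le Cm\sqrt{R/T}\,\log T.$$

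*Proof.* For $z\notin[1,T+1]$, let $\xi$ be the square root of $(z-1)/(T+1-z)$ in the upper half-plane. As $z\to\infty$, we have $|\xi-i|\asymp T/|z|$. Let $h$ be the bounded harmonic function on the upper half-plane with boundary values $\min\{|\xi|,1\}$. The function
$$u(z)-m\Big(\log\Big|\frac{\xi+i}{\xi-i}\Big|+T^{-1/2}+h(\xi)\Big)$$
is subharmonic and bounded above off the segment. Its boundary values on the segment are nonpositive, since there $\sqrt{(x-1)/T}\le\min\{|\xi|,1\}$. By the extended maximum principle (Ransford, 1995), it is nonpositive throughout.

If $|z-1|\le R$, then $|\xi|^2\le8R/(7T)\le1/7$, so the logarithm is at most $C|\xi|$. The Poisson formula gives $h(\xi)\le C|\xi|\log(e/|\xi|)$. The claim follows off the segment, and on it by continuity. ∎

## Appendix C. Known Technical Tools

**Theorem C.1** (Gaussian quadratic forms; Boucheron et al., 2013, Example 2.12). *Let $Z\in\mathbb R^{d\times N}$ be standard Gaussian and let $B$ be a fixed matrix. With probability at least $1-2e^{-\tau}$,*
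$$|d^{-1}\operatorname{tr}(ZBZ^\top)-\operatorname{tr}B|\le2\|B\|_F\big(\sqrt{\tau/d}+\tau/d\big).$$

**Theorem C.2** (Koltchinskii and Lounici, 2017). *Let $\hat\Sigma$ be the empirical covariance of $k$ i.i.d. $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$. If $\tau\ge1$ and $k\ge\operatorname{tr}\Sigma+\tau$, then $\|\hat\Sigma-\Sigma\|\le C\sqrt{(\operatorname{tr}\Sigma+\tau)/k}$ with probability at least $1-e^{-\tau}$.*

**Theorem C.3** (Davidson and Szarek, 2001). *For $n\ge q$, all singular values of a standard Gaussian $n\times q$ matrix lie within $\sqrt q+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$. A GOE matrix of order $n$ has norm at most $5/2$ with probability at least $1-2e^{-cn}$.*

By Jensen's inequality and Gaussian concentration, the upper bound on singular values persists when a fixed set of entries is replaced by zeros.

**Theorem C.4** (Gaussian conditioning; see Bolthausen, 2014; Simchowitz et al., 2018). *Suppose finitely many linear images of a standard Gaussian vector are observed in turn, each map being a measurable function of the earlier observations. Given the observations, the component of the vector in the common kernel of the maps is standard Gaussian on that kernel, and the orthogonal component is determined.*

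**Theorem C.5** (Kiefer and Wolfowitz, 1960; Khachiyan, 1996). *Given vectors $x_1,\dots,x_m$ spanning a space of dimension at most $N$, one can compute in polynomial time weights $w_i\ge0$ with $\sum_iw_i\le2N$ such that $M=\sum_iw_ix_ix_i^\top$ has that space as its range and $x_i^\top M^+x_i\le1$ for all $i$.*

**Theorem C.6** (Makarychev et al., 2019). *A normalized Gaussian projection of a finite point set to dimension $d\ge C\varepsilon^{-2}\log(k/(\varepsilon\delta))$ preserves the $k$-means cost of every partition into at most $k$ clusters within a factor $1\pm\varepsilon$, with probability at least $1-\delta$.*
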